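# Cell-Sweep: Minimax Matérn Bandits in Logarithmic Memory, and Why General Kernels Need the Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel bandit algorithms such as GP-UCB store everything they observe. Their sketched variants still store a summary at least as large as the information gain $\gamma_T$, which for Matérn kernels is polynomial in the horizon $T$. In this paper we determine how much memory is needed. For a Matérn kernel of any smoothness $\nu$ in any dimension $d$, we show that $\Theta(\log T)$ bits are necessary and sufficient for the minimax regret $O(T^{(\nu+d)/(2\nu+d)})$, with no logarithmic factor in the regret. For general Hölder continuous kernels, $\widetilde O(\gamma_T)$ bits suffice for regret $\widetilde O(\sqrt{T\gamma_T})$, and we prove that this cannot be improved. There is such a kernel on $[0,1]$ for which, at infinitely many horizons and up to logarithms, cutting the memory to $\gamma_T/J$ bits multiplies the regret by $J^{1/4}$, for every $J$ up to a power of $T$. This follows from a trade-off between regret and memory for linear bandits with a fixed set of polynomially many arms.

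## 1 INTRODUCTION

Maximizing an unknown function from sequential noisy evaluations is a basic problem in learning, and kernel bandits are one of its standard models (Srinivas et al., 2010). The statistical side of the model is well understood. Regret $\widetilde O(\sqrt{T\gamma_T})$ is achievable (Valko et al., 2013; Salgia et al., 2021; Li and Scarlett, 2022), and it is optimal up to logarithms (Scarlett et al., 2017; Ma and Scarlett, 2026). The memory needed to achieve it is less clear. Exact methods keep the whole history. Scalable methods keep a dictionary, or a list of distinct evaluation points, with about $\gamma_T$ entries (Calandriello et al., 2019, 2022). Methods that partition the domain keep statistics for all active cells (Shekhar and Javidi, 2018, 2020; Janz et al., 2020; Liu et al., 2021). For Matérn kernels, each of these can require storage polynomial in $T$.

A second line of work studies bandits with little memory. With finitely many unrelated arms, a constant number of machine words gives nearly optimal regret (Liau et al., 2018; Agarwal et al., 2022). For Lipschitz rewards, $\Theta(\log T)$ bits are necessary and sufficient (Zhu and Huang, 2025), and the interaction with batching has also been characterized (Lyu and Huang, 2026). In these models an evaluation informs the learner only about the point evaluated and its neighbours. The regret $\sqrt{T\gamma_T}$, in contrast, comes from sharing observations among many different arms through a regression model. To our knowledge, it has remained open whether the learner must store such a model.

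We answer this question both for Matérn kernels and in the worst case over kernels, and the two answers differ exponentially. For Matérn kernels we give an algorithm, Cell-Sweep, that holds one cell of a partition at a time and attains the minimax regret up to a constant with $O(\log T)$ bits. For general kernels we prove that memory of order $\gamma_T$, up to logarithms, can be necessary. This holds even when computation is free and an action takes only $O(\log T)$ bits to write down. So the effective dimension is the right measure of memory for an algorithm that must work with every kernel, but not for Matérn kernels.

Section 2 gives the setting and Section 3 the algorithm. Section 4 states the results, and Section 5 concludes. Appendices A and B contain the proofs, and Appendix C discusses the origin of the techniques.

## 2 PROBLEM SETUP

Let $X$ be a compact metric space and $k$ a continuous kernel on $X$ with $k(x,x)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, and write $d_k(x,x')=\|k(x,\cdot)-k(x',\cdot)\|$. The unknown function $f\in\mathcal H$ has $\|f\|\le1$, so $|f|\le1$.

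At round $t$ the learner chooses $x_t\in X$ and observes $y_t=f(x_t)+\xi_t$. The noise is conditionally $1$-sub-Gaussian. All our lower bounds use independent $\mathcal N(0,1)$ noise. The horizon $T\ge2$ is known, and with $f^*=\max_X f$ the regret is
$$R_T=\sum_{t=1}^T\big(f^*-f(x_t)\big).$$
The information gain is
$$\gamma_T=\max_{x_1,\dots,x_T\in X}\tfrac12\log\det\big(I+(k(x_i,x_j))_{i,j\le T}\big).$$
Up to a logarithmic factor, it is the largest effective dimension of a set of $T$ points.

**Definition 1.** A *$W$-bit policy* has a state $S_t\in\{0,1\}^W$, with $S_0$ fixed, and a random seed $\omega$ that does not depend on $f$. It acts and updates its state by
$$x_t=a_t(\omega,S_{t-1}),\qquad S_t=u_t(\omega,S_{t-1},y_t).$$
The measurable maps $a_t,u_t$ are arbitrary and may depend on $k$ and $T$.

Thus the clock, the seed, the kernel and all computation are free. Only what is remembered about the observations is counted. Our algorithm is deterministic and does not need the free resources (Remark 1).

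For the algorithm we take $X=[0,1]^d$. A *cell of depth $h$* is a closed dyadic cube of side $2^{-h}$. We use only the following property of $f$.

**Assumption 1.** The function $f$ is continuous and $|f|\le1$. There are known $\nu>0$ and integers $L\ge1$, $r\ge0$ with the following property. For every $h$ and every cell $Q$ of depth $h$, some polynomial $P$ of total degree at most $r$ satisfies $\sup_Q|f-P|\le L2^{-\nu h}$.

By Taylor's theorem, this holds on Hölder balls of order $\nu$. It also holds for the Matérn kernel, whose spectral density is proportional to $(c+|\zeta|^2)^{-\nu-d/2}$ for some $c>0$.

**Lemma 1.** For a Matérn kernel of smoothness $\nu$, every $f$ with $\|f\|\le1$ satisfies Assumption 1, with $r=\lfloor\nu\rfloor$ and $L$ depending only on $k$ and $d$.

The proof is in Appendix A.1.

## 3 ALGORITHM

Cell-Sweep passes repeatedly over finer and finer partitions of $X$. It fits a polynomial in the current cell and forgets it on leaving the cell. Between cells it carries only one point and one number, in addition to its counters.

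Let $q=\binom{r+d}{d}$, let $\phi(x)\in\mathbb R^q$ be the vector of monomials of degree at most $r$, and set $\eta=1/(192q)$. The integers $C_1$ and $A$ below depend only on $q$ and are fixed in Appendix A.2. Every observation is rounded to a multiple of $1/T$ when it is read. Ties are broken lexicographically.

**Phases.** Let $\varepsilon_m=2^{-m}$ and $M=\lceil\frac{\nu}{2\nu+d}\log_2T\rceil$. Let $h_m$ be the smallest depth with $L2^{-\nu h_m}\le\eta\varepsilon_m$. Phase $m=1,\dots,M$ visits each cell of depth $h_m$ once. There are $N_m=O(2^{md/\nu})$ such cells. Within phase $m$ we write $\varepsilon=\varepsilon_m$.

**Incumbent and benchmark.** The algorithm keeps an incumbent $\hat x$ and a lower confidence bound $b$ on $f(\hat x)$, called the benchmark. Initially $\hat x=0$ and $b=-1$. A visit has a fitting step and a promotion step.

**Fitting step.** Let $G$ be the grid obtained by dividing each side of the cell into $8d(r+1)^2/\varepsilon$ equal parts. Start with the weight $w_0\equiv3$ on $G$. For $s=0,\dots,m$:

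1. Choose $z_1,\dots,z_q\in G$ maximizing $|\det(\phi(z_1),\dots,\phi(z_q))|\big/\prod_i w_s(z_i)$.
2. Evaluate each $z_i$ exactly $\lceil C_1(m-s+1)/w_s(z_i)^2\rceil$ times.
3. Let $P_s$ be the polynomial of degree at most $r$ that interpolates the $q$ averages.
4. Set $w_{s+1}(x)=2\big(\max_GP_s-P_s(x)+\varepsilon_{s+1}\big)$.

The *candidate* is a maximizer $x$ of $P_m$ on $G$. The weight estimates how far a point is from the best value in the cell, so poor points are evaluated only a few times. Each weight is determined by the last polynomial alone.

**Promotion step.** Let $j_*=\lceil\log_2\log_2T\rceil$. For $j=1,\dots,j_*$, test $j$ evaluates the candidate $n_j=8^{j+3}/\varepsilon^2$ times and computes the average $\bar y_j$. The test is passed if
$$\bar y_j\ge b+(2+2^{-j})\varepsilon .$$
A failed test ends the visit. If all tests are passed, the candidate is *promoted*: we set $\hat x=x$ and $b=\bar y_{j_*}-\varepsilon$.

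The thresholds decrease with $j$. For this reason a candidate is unlikely to fail a long test, whatever its value. Long tests are therefore paid for by promotions, and each promotion raises $b$ by at least $\varepsilon$.

**Pruning rule.** During both steps, let $U$ be the sum of $y_t-b$ over the rounds of the current visit. The visit ends without promotion as soon as $U<-A/\varepsilon$.

> **Algorithm 1: Cell-Sweep**
>
> 1. Set $\hat x=0$ and $b=-1$.
> 2. For $m=1,\dots,M$ and for each cell of depth $h_m$:
>    - set $U=0$, and go to the next cell whenever $U<-A/\varepsilon_m$;
>    - run the fitting step to obtain a candidate $x$;
>    - run tests $1,\dots,j_*$ on $x$, and go to the next cell if one fails;
>    - set $\hat x=x$ and $b=\bar y_{j_*}-\varepsilon_m$.
> 3. Play $\hat x$ in all remaining rounds.

The algorithm stops at round $T$ wherever it is. If it ever sees $|y_t|>T$, it plays a fixed point from then on.

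## 4 MAIN RESULTS

We first treat Matérn kernels and then general kernels.

### 4.1 Memory for Matérn Kernels

**Theorem 1 (Minimax regret in logarithmic memory).** Under Assumption 1, Cell-Sweep is a deterministic policy with at most $C\log T$ bits, and
$$\mathbb E R_T\le C\,T^{\frac{\nu+d}{2\nu+d}},$$
where $C$ depends only on $d,\nu,r,L$. In particular, this holds on the unit ball of every Matérn kernel.

The regret matches, up to a constant, the lower bound $\Omega(T^{(\nu+d)/(2\nu+d)})$ of Scarlett et al. (2017) for Matérn kernels, which allows unlimited memory. The memory is also of the optimal order.

**Proposition 1.** For a Matérn kernel on $[0,1]^d$ there is $c>0$ such that every $W$-bit policy has $\mathbb ER_T\ge cT2^{-\nu W/d}$ for some $f$ with $\|f\|\le1$. Hence the regret of Theorem 1 requires $W\ge\frac{d}{2\nu+d}\log_2T-O(1)$.

For rough kernels, earlier small-memory algorithms give the rate of Theorem 1 up to logarithms. One can use Zhu and Huang (2025) when $\nu<1$, or a finite-armed algorithm on a uniform grid when $\nu<2$. These reductions do not exploit smoothness beyond $\nu=2$, because a fixed grid needs order $\varepsilon^{-d/2}$ points to approximate a quadratic maximum within $\varepsilon$. The smooth bandit algorithm of Liu et al. (2021) and the kernel algorithms cited above do exploit it, with polynomial memory. Without a memory constraint, Ma and Scarlett (2026) identify the minimax regret up to constants for $\nu<2$.

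**Remark 1.** For rational $\nu$, the working space of Cell-Sweep is also $O(\log T)$ bits. The maximizations over $G$ and $G^q$ can be done by enumeration, and each comparison takes a constant number of operations on rationals of $O(\log T)$ bits. In particular, the running time is polynomial in $T$.

**Remark 2.** The proof of Lemma 1 applies to the squared exponential kernel with every $\nu$. For this kernel and any fixed $u>0$, regret $O(T^{1/2+u})$ is therefore achievable with $O(\log T)$ bits.

### 4.2 Memory for General Kernels

We begin with an upper bound for every kernel. It combines the batched elimination of Li and Scarlett (2022) with the repeated evaluations of Calandriello et al. (2022). We include it to show that our lower bound is sharp.

**Proposition 2.** Suppose that $X$ has a $1/T$-net of size $K$ for $d_k$. There is a policy with $O((1+\gamma_T)\log^2T)$ bits and
$$\mathbb ER_T=O\Big(\sqrt{T(1+\gamma_T)\log(KT)}\Big)$$
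whenever $\|f\|\le1$. The constants are absolute.

The next theorem is our main lower bound. A kernel of finite rank on a finite set is the same thing as a linear bandit with a fixed action set.

**Theorem 2 (Trade-off between regret and memory).** There are absolute constants $c\in(0,1)$, $C$ and $T_0$ such that the following holds. Let $T\ge T_0$, let $D\le\sqrt T$ be a positive integer, and let $\kappa\in(0,1]$. There is a kernel on at most $T^9$ arms, with $k(x,x)\le\kappa$ and rank at most $CD\log T$, that has the following property. Let $J\ge1$ be any integer with
$$32J\le D,\qquad J^{3/2}D^2\le c\kappa T .$$
Then every policy with $W\le\frac{D}{4J}\log_2T$ bits satisfies
$$\mathbb ER_T\ge\frac1{400}\,J^{1/4}\sqrt{DT}$$
for some $f$ with $\|f\|\le1$ and $\max f=\max|f|$.

For example, take $\kappa=1$ and $D=\lfloor T^{1/4}\rfloor$. Proposition 2 gives regret $\widetilde O(T^{5/8})$, while every policy with $O(\log T)$ bits has regret $\Omega(T^{11/16})$. With exponentially many arms, a large memory may be needed just to name a good arm. Here an arm is named by $9\log_2T$ bits, so that argument does not apply.

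The kernel in Theorem 2 depends on $T$. The next result gives a single kernel on an interval.

**Theorem 3 (The effective dimension is necessary).** For every $a\in(0,1/2)$ there are constants $\alpha,c,C>0$ and a kernel on $[0,1]$, with $k(x,x)\le1$ and $d_k(x,x')\le4|x-x'|^\alpha$, such that the following holds for infinitely many $T$.

1. The information gain satisfies $cT^a\le\gamma_T\le CT^a\log^2T$.
2. For every integer $1\le J\le T^{c}$ and every policy with $W\le c\gamma_T/(J\log T)$ bits, some $f$ with $\|f\|\le1$ has
$$\mathbb ER_T\ge c\,J^{1/4}\,\frac{\sqrt{T\gamma_T}}{\log T}.$$

Taking $J$ to be a large enough power of $\log T$ shows that regret $\widetilde O(\sqrt{T\gamma_T})$ requires $\widetilde\Omega(\gamma_T)$ bits at these horizons. Hölder continuity gives a net of polynomial size, so Proposition 2 matches this bound up to logarithms.

**Discussion of the construction.** The arms form $D$ groups. Each group has one hidden arm, its *key*, that is much better than the rest of the group. One group is slightly better than the others. To identify it, the learner must sample most groups many times, and it can afford this only at their keys.

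The keys are stored in superposition in a vector of dimension $O(D\log T)$. A learner with enough memory estimates this vector once and decodes all the keys. We show that with a somewhat smaller sampling budget, the probability of finding $s$ keys is exponentially small in $s$. A learner with little memory must therefore spend this budget many times.

## 5 CONCLUSION

We have shown that the minimax regret for Matérn kernels requires $\Theta(\log T)$ bits, and that nearly optimal regret requires $\widetilde\Theta(\gamma_T)$ bits in the worst case over Hölder continuous kernels. Several questions remain. We do not claim that the exponent $1/4$ in the trade-off is optimal. Theorem 3 concerns a sequence of horizons with $\gamma_T$ below $\sqrt T$, and other regimes may behave differently. It would also be interesting to know whether the factor $T^u$ in Remark 2 can be made polylogarithmic with $O(\log T)$ bits.

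## A AUXILIARY RESULTS

### A.1 Proof of Lemma 1

Let $\mu$ be the spectral measure of $k$. Its density is at most $C(1+|\zeta|^2)^{-\nu-d/2}$. Every $f$ in the unit ball can be written on $X$ as
$$f(x)=\int e^{i\zeta\cdot x}g(\zeta)\,d\mu(\zeta),\qquad \|g\|_{L^2(\mu)}\le1 .$$
Fix a cell with side $\rho$ and corner $x_0$. Replace $e^{i\zeta\cdot(x-x_0)}$ by its Taylor polynomial of degree $r$ when $|\zeta|\le1/\rho$, and by zero otherwise. The real part of the resulting integral is a polynomial $P$ of degree at most $r$. By Cauchy–Schwarz, on the cell,
$$|f-P|^2\le\int_{|\zeta|\le1/\rho}(\sqrt d\,\rho|\zeta|)^{2r+2}d\mu+\mu(|\zeta|>1/\rho)\le C'\rho^{2\nu}.$$
The last step uses $r+1>\nu$. ∎

### A.2 A Single Visit

In this subsection and in B.1, constants depend only on $d,\nu,r,L$. We may assume that $T$ is larger than such a constant, since otherwise any fixed action satisfies Theorem 1.

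We analyze the algorithm without the rule for $|y_t|>T$. That event has probability at most $2Te^{-(T-1)^2/2}$, so the rule changes the expected regret by $O(1)$. Whenever a run is interrupted, we may continue it for the analysis with zero noise, which is still sub-Gaussian.

Since $1/\varepsilon_M=O(T^{\nu/(2\nu+d)})$, for large $T$ we have
$$1/T\le\min\{\eta/2,\;2^{-j_*-3}\}\,\varepsilon_M. \tag{1}$$
We will see that a visit has $O(\varepsilon^{-2}\log^3T)\le T$ rounds, so its rounding errors add up to at most $1$. All probabilities in this subsection are conditional on the past at the start of the visit.

**Lemma 2 (Fitting step).** There are constants $C_1,C_2,C_3$, depending only on $q$, such that the following holds when pruning is switched off.

1. The fitting step takes at most $C_2/\varepsilon^2$ rounds.
2. Suppose the cell contains a maximizer of $f$, and $b\le f^*$. Then with probability at least $15/16$, the candidate satisfies $f(x)\ge f^*-2\varepsilon$ and $U\ge-C_3/\varepsilon$ throughout the step.

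*Proof.* We always have $w_s\ge\varepsilon_s$. The number of rounds is therefore at most
$$\sum_{s=0}^mq\big(1+C_1(m-s+1)4^s\big)=O(4^m),$$
which proves the first claim.

*The grid.* Let $P$ be a polynomial of degree at most $r$ with $|f-P|\le\eta\varepsilon$ on the cell. Then $|P|\le2$ there. After rescaling the cell to $[0,1]^d$, Markov's inequality for polynomials bounds each partial derivative of $P$ by $4r^2$. By the choice of the mesh, $f_G:=\max_Gf\ge f^*-\varepsilon$. Write $\Delta(x)=f_G-f(x)\in[0,2]$ for $x\in G$.

*The nodes.* The grid has more than $r$ points in each direction, so the maximal determinant is nonzero. Let $\ell_1,\dots,\ell_q$ be the Lagrange polynomials of the nodes chosen at stage $s$. Cramer's rule and maximality give
$$|\ell_i(x)|\le w_s(x)/w_s(z_i)\qquad(x\in G). \tag{2}$$
By (1), the average at $z_i$ is within $\eta w_s(z_i)$ of $f(z_i)$, except with probability $2e^{-C_1\eta^2(m-s+1)/8}$. Choose $C_1$ so that these probabilities sum to at most $1/32$ over all $i$ and $s$, for every $m$. Assume from now on that none of these failures occurs.

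*The weights.* We prove by induction that, on $G$,
$$\Delta+\varepsilon_s\le w_s\le4(\Delta+\varepsilon_s). \tag{3}$$
This holds for $s=0$. Suppose it holds for $s$. The average at $z_i$ is within $2\eta w_s(z_i)$ of $P(z_i)$, so (2) gives $|P_s-P|\le2q\eta w_s$ on $G$. Hence
$$|P_s-f|\le3q\eta w_s\le(\Delta+\varepsilon_s)/16 .$$
It follows that $|\max_GP_s-f_G|\le\varepsilon_s/16$, and then that
$$\big|\max_GP_s-P_s(x)-\Delta(x)\big|\le\Delta(x)/16+\varepsilon_{s+1}/4. \tag{4}$$
So $w_{s+1}$ lies between $3/2$ and $5/2$ times $\Delta+\varepsilon_{s+1}$, which proves (3).

Applying (4) with $s=m$ at the candidate gives $\Delta(x)\le\varepsilon$. Therefore $f(x)\ge f^*-2\varepsilon$.

*The running sum.* By (3), $\Delta(z_i)\le w_s(z_i)$. Summing over the rounds of the step,
$$\sum_t\Delta(x_t)\le\sum_{s=0}^mq\big(2+C_1(m-s+1)2^s\big)\le C_2/\varepsilon$$
for a suitable $C_2$. Together with the first claim, this gives $\sum_t(f^*-f(x_t))\le2C_2/\varepsilon$.

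The noise has conditional variance at most $1$. By Kolmogorov's maximal inequality for martingales, with probability at least $31/32$ all its partial sums in the step are at most $\sqrt{32C_2}/\varepsilon$ in absolute value. Since $b\le f^*$, the second claim holds with $C_3=\lceil2C_2+\sqrt{32C_2}\rceil+1$. ∎

We fix $A=C_3+512$.

Call test $j$ *accurate* if every partial sum of $y_t-f(x)$ within the test is at most $2^{-j-2}\varepsilon n_j$ in absolute value. A test that is not run counts as accurate. By (1) and the maximal inequality for sub-Gaussian martingales, test $j$ is inaccurate with probability at most
$$\pi_j=2\exp\Big(-\frac{(2^{-j-3}\varepsilon n_j)^2}{2n_j}\Big)=2e^{-4\cdot2^j}.$$
In particular, $\sum_j\pi_j\le1/16$ and $\pi_{j_*}\le2T^{-4}$.

**Lemma 3 (One visit).** Suppose that a visit starts with $g=f^*-b\ge0$. Let $n$ be its number of rounds, and let $\pi$ be the probability that it ends with a promotion.

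1. $\mathbb En\le C(1+\pi\log^3T)/\varepsilon^2$.
2. The expected regret of the visit is at most $(g+\varepsilon)\mathbb En+C/\varepsilon$.
3. If the cell contains a maximizer, then with probability at least $7/8$ we have $f^*-b\le5\varepsilon$ after the visit.

*Proof.* We first establish the following fact.

$(*)$ If $j\ge2$, test $j$ is started, and tests $j-1$ and $j$ are accurate, then test $j$ is completed and passed.

Test $j-1$ was passed. So it increased $U$ by at least $2\varepsilon n_{j-1}=\varepsilon n_j/4$, starting from a value of at least $-A/\varepsilon$. Its accuracy also gives $f(x)\ge b$. During test $j$, the sum $U$ therefore stays at most $\varepsilon n_j/16$ below its starting value, and there is no pruning. Moreover, $\bar y_j\ge\bar y_{j-1}-3\cdot2^{-j-2}\varepsilon$, while the threshold drops by $2^{-j}\varepsilon$. This proves $(*)$.

*Claim 1.* A visit that ends in test $j$ has at most $C_2/\varepsilon^2+2n_j$ rounds. By $(*)$, for $j\ge2$ it ends there without promotion with probability at most $\pi_{j-1}+\pi_j$. Thus
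$$\mathbb En\le\frac{C_2}{\varepsilon^2}+2n_1+2\sum_{j\ge2}(\pi_{j-1}+\pi_j)n_j+2\pi n_{j_*}.$$
The series is $O(\varepsilon^{-2})$, and $n_{j_*}=O(\varepsilon^{-2}\log^3T)$.

*Claim 2.* Let $Z_t$ be the sum of the first $t$ noise terms of the visit. Before the last round we have $U\ge-A/\varepsilon$, and the last round costs at most $2$. So the regret of the visit is at most
$$gn+A/\varepsilon+\max_{t\le n}|Z_t|+3 .$$
Since $n$ is a bounded stopping time, Doob's inequality gives
$$\mathbb E\max_{t\le n}|Z_t|\le2\sqrt{\mathbb En}\le1/\varepsilon+\varepsilon\,\mathbb En .$$

*Claim 3.* The benchmark never decreases, so we may assume $g>5\varepsilon$. With probability at least $7/8$, the event of Lemma 2 holds and all tests are accurate. In that case the fitting step is not pruned, and $f(x)\ge b+3\varepsilon$.

During test 1, the sum $U$ falls by at most $\varepsilon n_1/8=512/\varepsilon$. So this test is completed and passed. By $(*)$, so are all later tests. The new benchmark is at least $f(x)-2\varepsilon\ge f^*-4\varepsilon$. ∎

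### A.3 The Hard Instance

Let $T$ be larger than an absolute constant, and let $D\le\sqrt T$. The arms form $D$ groups of $T^8$ arms each. Set
$$\delta=10^{-5},\qquad\tau^2=640\log T,\qquad p=\lceil C_0D\log T\rceil .$$
Each arm $x$ has a vector $v_x\in\mathbb R^p$. For a set $B$ of arms, let $V_B$ be the matrix with rows $v_x$, $x\in B$. Let
$$\mu_B=V_B^\top(V_BV_B^\top)^{-1}\mathbf 1,\qquad\mu_\emptyset=0,$$
so that $\mu_B$ is the shortest vector having inner product $1$ with each of these rows.

A *key set* $z=\{z_1,\dots,z_D\}$ contains one arm $z_i$ from each group $i$. For $I\subseteq[D]$ write $z_I=\{z_i:i\in I\}$. Call $z$ *regular* if
$$|\langle\mu_z,v_x\rangle|\le\tfrac14\ \text{ for all }x\notin z,\qquad\|V_{z_I}\mu_{z\setminus z_I}\|^2\le|I|\ \text{ for all }I\subseteq[D]. \tag{5}$$

**Lemma 4.** If $C_0$ is a large enough absolute constant, the vectors can be chosen so that at least 99% of the key sets are regular and
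$$(1-\delta)I\preceq V_BV_B^\top\preceq(1+\delta)I\qquad\text{whenever }|B|\le2D. \tag{6}$$

*Proof.* Draw the vectors independently from $\mathcal N(0,I/p)$. For a fixed $B$ of size $2D$, the singular values of $V_B$ lie within $\sqrt{2D/p}+t$ of $1$, except with probability $2e^{-pt^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=\delta/6$ and a union bound over at most $T^{18D}$ sets. For large $C_0$, property (6) then holds with probability at least $1/2$.

Now fix $z$. For $B\subseteq z$, property (6) implies $\|\mu_B\|^2\le2D$, and this last event depends only on $V_B$. Condition on $V_B$ and assume this event. The variables $\langle\mu_B,v_x\rangle$ for $x\notin B$ are then independent centered Gaussians, with variance at most
$$\sigma^2=2D/p\le2/(C_0\log T).$$
We use the Gaussian tail bound for the first condition in (5), and $\mathbb Ee^{\chi_j^2/4}=2^{j/2}$ for the second. The probability that (6) holds and $z$ is not regular is at most
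$$2T^9e^{-1/(32\sigma^2)}+\sum_{j\ge1}\big(\sqrt2\,De^{-1/(4\sigma^2)}\big)^j\le1/T$$
for large $C_0$. Given (6), the expected fraction of irregular key sets is thus at most $2/T\le0.01$. ∎

Fix such vectors. Let $\Pi_z$ be the orthogonal projection onto the null space of $V_z$. Draw $z$ uniformly and $g\sim\mathcal N(0,I_p)$ independently, and put
$$\theta=\tau\mu_z+\Pi_zg. \tag{7}$$
Given $z$, this is a standard Gaussian vector conditioned on $V_z\theta=\tau\mathbf 1$. For an integer $n_0\ge1$, let
$$\lambda=n_0^{-1/2},\qquad f_0(x)=\frac\lambda\tau\langle\theta,v_x\rangle .$$
Every key has value exactly $\lambda$.

The next lemma compares two Gaussian priors under an adaptive design.

**Lemma 5.** Let $\Pi$ be an orthogonal projection in $\mathbb R^p$. For $m\in\mathbb R^p$, let $P_m$ be the law of the sequence
$$y_t=o_t+\langle\varphi_t,m+\Pi g\rangle+\xi_t,\qquad t\le T .$$
Here $g$ and the $\xi_t$ are independent standard Gaussians, and $(o_t,\varphi_t)$ is a fixed function of $y_1,\dots,y_{t-1}$. Let $u\in\mathbb R^p$. Suppose that for every sequence $y$ there is $h$ in the range of $\Pi$ with
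$$\|h\|^2+\sum_t\langle\varphi_t,u-h\rangle^2\le\Lambda .$$
Then $P_{m+u}(E)^2\le e^\Lambda P_m(E)$ for every event $E$.

*Proof.* The design is a function of past observations, so the posterior of $g$ is given by the formulas for the realized fixed design. Under the two laws, $y_t$ given the past is therefore Gaussian, with the same variance $s_t^2$ and with means that differ by some $d_t$.

Let $\Phi$ be the matrix with rows $\varphi_t$. The vector $(d_t/s_t)_t$ is obtained by applying the inverse Cholesky factor of $I+\Phi\Pi\Phi^\top$ to $\Phi u$. Hence
$$\sum_t\frac{d_t^2}{s_t^2}=(\Phi u)^\top(I+\Phi\Pi\Phi^\top)^{-1}\Phi u=\min_{h=\Pi h}\big(\|h\|^2+\|\Phi(u-h)\|^2\big)\le\Lambda .$$
The second equality is the formula for the optimal value of ridge regression.

The likelihood ratio is
$$\mathcal L=\prod_t\exp\Big(\frac{d_t}{s_t}\zeta_t-\frac{d_t^2}{2s_t^2}\Big),$$
where the $\zeta_t$ are the standardized innovations under $P_m$. The variable $\mathcal L^2\exp(-\sum_td_t^2/s_t^2)$ is the final value of a martingale with mean $1$ under $P_m$. So $\mathbb E_m\mathcal L^2\le e^\Lambda$, and Cauchy–Schwarz finishes the proof. ∎

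We now reach the central estimate. Call a pull of an arm outside $z$ a *miss*. Say that a strategy *finds $s$ keys* if, at some time, it has pulled $s$ different keys at least $n_0$ times each and has made at most $Dn_0$ misses.

**Lemma 6 (Few keys can be found).** Consider any deterministic strategy, with unlimited memory, that interacts with $f_0$ for at most $T$ rounds. For $1\le s\le D$,
$$\mathbb P(z\text{ is regular and the strategy finds }s\text{ keys})\le T^{-2s}.$$

*Proof.* For a key set $z$ and an arbitrary $\theta\in\mathbb R^p$, define the *censored experiment* as follows.

- A miss at $x$, or one of the first $n_0$ pulls of a key $x$, returns $\frac\lambda\tau\langle\theta,v_x\rangle+\xi_t$. We call these pulls informative.
- A later pull of a key returns $\lambda+\xi_t$.
- The experiment stops just before miss number $Dn_0+1$. We pad it to length $T$ with pure noise.

When $V_z\theta=\tau\mathbf 1$, this agrees with the true experiment until it stops.

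Fix $I\subseteq[D]$ with $|I|=s$. Let $E_I$ be the event that every arm of $z_I$ is pulled $n_0$ times before the stop. For $\beta\in\mathbb R^I$, let $P_{z,\beta}$ be the law of the censored experiment when $\theta$ is a standard Gaussian conditioned on
$$V_{z_I}\theta=\beta,\qquad V_{z\setminus z_I}\theta=\tau\mathbf 1 .$$
The law we must study is $P_{z,\tau\mathbf 1}$. Let $Q_z$ be the law obtained by imposing only the second constraint.

*Step 1: the probability under $Q_z$.* Take $z$ uniform and $\theta$ as in $Q_z$. Then $z_I$ is independent of the triple $(z\setminus z_I,\theta,\xi)$, and we fix this triple.

List the arms in the order in which they reach $n_0$ pulls. Before the stop, at most $D$ keys and at most $D$ other arms enter the list. On $E_I$, the arms of $z_I$ therefore occupy $s$ of the first $2D$ positions.

This set of positions determines $z_I$. Indeed, we can replay the experiment without the stopping rule. The answers at an arm do not depend on whether it is a key until after it enters the list. When it enters, it is a key exactly if it belongs to $z\setminus z_I$ or its position is in the given set.

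So at most $\binom{2D}{s}$ of the $T^{8s}$ possible values of $z_I$ lead to $E_I$, and
$$\mathbb E_zQ_z(E_I)\le(2D/T^8)^s. \tag{8}$$

*Step 2: typical values of $\beta$.* The law $Q_z$ is the mixture of the laws $P_{z,\beta}$ over a Gaussian vector $\beta$. Its mean is $\tau V_{z_I}\mu_{z\setminus z_I}$ and its covariance is at most $2I$. For regular $z$, condition (5) gives
$$\mathbb E\|\tau\mathbf 1-\beta\|^2\le4\tau^2s+2s\le6\tau^2s .$$
Hence, with probability at least $1/2$,
$$\|\tau\mathbf 1-\beta\|^2\le12\tau^2s. \tag{9}$$

*Step 3: change of measure.* Fix $z$ and a vector $\beta$ satisfying (9). Let $e\in\mathbb R^D$ equal $\tau\mathbf 1-\beta$ on $I$ and zero elsewhere. The priors of $\theta$ under $P_{z,\tau\mathbf 1}$ and $P_{z,\beta}$ both have covariance $\Pi_z$. Their means differ by the shortest vector $u$ with $V_zu=e$. We check the condition of Lemma 5.

Fix any sequence of observations. Let $N_x$ be the number of informative pulls of $x$, so that $\sum_xN_x\le2Dn_0$. Let $H=\{x:N_x>n_0\}$. This set contains no key, and $|H|\le D$.

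Let $u'$ be the shortest vector with $V_zu'=e$ and $V_Hu'=0$, and put $h=u-u'$. Then $V_zh=0$, so $h$ lies in the range of $\Pi_z$ and is orthogonal to $u$. Applying (6) to $z\cup H$ and to $z$,
$$\|h\|^2=\|u'\|^2-\|u\|^2\le\Big(\frac1{1-\delta}-\frac1{1+\delta}\Big)\|e\|^2\le3\delta\|e\|^2 .$$
Next, $\varphi_t=\frac\lambda\tau v_{x_t}$ for informative pulls and $\varphi_t=0$ otherwise. Since $\lambda^2=1/n_0$,
$$\sum_t\langle\varphi_t,u'\rangle^2=\frac1{\tau^2}\sum_{x\notin H}\frac{N_x}{n_0}\langle v_x,u'\rangle^2\le\frac1{\tau^2}\max_{|B|=2D}\|V_Bu'\|^2\le\frac{2\|e\|^2}{\tau^2}.$$
The first inequality holds because the weights $N_x/n_0$ lie in $[0,1]$ and sum to at most $2D$. The second follows from (6).

By (9), the two bounds add up to at most $(36\delta\tau^2+24)s$. For large $T$ this is at most $s\log T$. Lemma 5 gives
$$P_{z,\tau\mathbf 1}(E_I)^2\le T^sP_{z,\beta}(E_I).$$

*Step 4: conclusion.* Integrating over the vectors $\beta$ that satisfy (9), we obtain $P_{z,\tau\mathbf 1}(E_I)^2\le2T^sQ_z(E_I)$ for regular $z$. We sum over the at most $D^s$ sets $I$, and use Jensen's inequality, (8) and $D\le\sqrt T$. The probability in the statement is at most
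$$D^s\big(2T^s(2D/T^8)^s\big)^{1/2}\le(2T^{-11/4})^s\le T^{-2s}.\qquad∎$$

## B PROOFS OF MAIN RESULTS

### B.1 Proof of Theorem 1

**Memory.** The state contains:

- the indices of the phase, cell, stage and test, and a constant number of counters;
- the incumbent $\hat x$, the benchmark $b$ and the running sum $U$;
- the $q$ nodes and $q$ averages that determine the previous polynomial;
- the nodes and partial sums of the current stage or test.

Grid points have rational coordinates of $O(\log T)$ bits. Each average is a sum of at most $T$ rounded observations divided by an integer. The benchmark is $-1$ or such an average minus a power of $2$. So the state consists of $O(1)$ rationals of $O(\log T)$ bits each.

**Regret.** We let all $M$ phases run to completion, even beyond round $T$. Regret terms are nonnegative, so $R_T$ is at most the regret of these phases plus $T(f^*-f(\hat x))$, where $\hat x$ is the final incumbent.

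Say that the run *breaks* at the end of a visit whose test $j_*$ is inaccurate. There are at most $T$ visits for large $T$, so this has probability at most $2T^{-3}$. It contributes $O(1)$ to $\mathbb ER_T$, and we stop counting regret after a break. Until then, $b\le f(\hat x)\le f^*$.

Let $g_m$ be the value of $f^*-b$ at the end of phase $m$, or $0$ if the run has broken. The sequence is nonincreasing, and $g_0\le2$. Each phase visits a cell containing a maximizer, so Claim 3 of Lemma 3 gives
$$\mathbb Eg_m^2\le25\varepsilon_m^2+\tfrac18\mathbb Eg_{m-1}^2 .$$
By induction,
$$\mathbb Eg_m^2\le50\varepsilon_m^2. \tag{10}$$

Each promotion in phase $m$ raises $b$ by at least $\varepsilon_m$. There are thus at most $g_{m-1}/\varepsilon_m+1$ of them, counting one that may break the run. Sum Claims 1 and 2 of Lemma 3 over the visits of the phase. Conditionally on its start, its expected regret is at most
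$$C(g_{m-1}+\varepsilon_m)\,\frac{N_m+(1+g_{m-1}/\varepsilon_m)\log^3T}{\varepsilon_m^2}+\frac{CN_m}{\varepsilon_m}.$$
By (10), the expectation of this quantity is $O((N_m+\log^3T)/\varepsilon_m)$. Also $\mathbb Eg_M=O(\varepsilon_M)$. Therefore
$$\mathbb ER_T\le C\sum_{m=1}^M\big(2^{md/\nu}+\log^3T\big)2^m+CT2^{-M}=O\Big(T^{\frac{\nu+d}{2\nu+d}}\Big).\qquad∎$$

### B.2 Proof of Proposition 1

Let $n=\lceil2^{(W+1)/d}\rceil$, and let $\psi\ge0$ be a smooth function supported in $(0,1)^d$ with maximum $1$. As in Bull (2011), consider
$$f_i(x)=c\,n^{-\nu}\psi(nx-i),\qquad i\in\{0,\dots,n-1\}^d .$$
The Matérn norm is at most a constant times the norm of $H^{\nu+d/2}(\mathbb R^d)$. By scaling, $\|f_i\|\le1$ for a small enough $c$ independent of $n$.

Fix the seed and a round. The policy has at most $2^W$ possible actions, and this set does not depend on $f$. There are $n^d\ge2^{W+1}$ functions $f_i$, with disjoint supports. So at least half of them vanish at every possible action.

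Summing over rounds and averaging over $i$ and the seed, the regret is at least $cn^{-\nu}T/2$. Since $n\le4\cdot2^{W/d}$, the claim follows. ∎

### B.3 Proof of Proposition 2

Restricting the actions to the net costs at most $1$ in regret. Let $s=3\gamma_T+1$. If $s\ge T$ the claim is trivial, so assume $s<T$ and put $\ell_0=\lceil\frac12\log_2(T/s)\rceil$. We round observations and handle $|y_t|>T$ as in Section 3.

**The policy.** Initially all points of the net are active. In phase $\ell=1,\dots,\ell_0$, let $\mu$ and $\sigma^2$ be the Gaussian process posterior mean and variance with unit noise variance, computed from the data of this phase alone.

1. While some active point has $\sigma^2(x)>4^{-\ell}$, choose an active maximizer $x$ of $\sigma^2$ and evaluate it $\lceil1/\sigma^2(x)\rceil\le4^\ell$ times.
2. Then remove the points where $\mu$ is more than $2\beta2^{-\ell}$ below its maximum over the active set, where $\beta=2+\sqrt{2\log(2KT^2)}$.

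After phase $\ell_0$, play any active point.

**Memory.** Each completed block of repeated evaluations at least doubles the determinant of $I$ plus the Gram matrix of the phase. So at most $s$ blocks of a phase begin within the horizon. The policy stores the sum of the observations of each block, which takes $O(s\log^2T)$ bits in total. These sums and the clock determine the active sets, the designs and the next action.

**Regret.** The design of a phase is fixed at its start. Write $\mu(x)=\sum_i\alpha_iy_i$. We use the identity (see Vakili et al., 2021)
$$\sigma^2(x)=\Big\|k(x,\cdot)-\sum_i\alpha_ik(x_i,\cdot)\Big\|^2+\|\alpha\|^2 .$$
It shows that the bias and the rounding error are each at most $\sigma(x)$, and that the noise term is $\sigma(x)$-sub-Gaussian. So with probability at least $1-1/T$, we have $|\mu-f|\le\beta2^{-\ell}$ on the active set at the end of every completed phase.

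On this event the best point of the net is never removed, and the points that survive phase $\ell$ are within $4\beta2^{-\ell}$ of it. The expected regret is at most
$$\sum_{\ell\le\ell_0}8\beta2^{-\ell}s4^\ell+4\beta2^{-\ell_0}T+O(1)=O(\beta\sqrt{sT}).\qquad∎$$

### B.4 Proof of Theorem 2

**The kernel and the functions.** With the arms and vectors of Appendix A.3, let
$$k(x,x')=\frac\kappa3\Big(\langle v_x,v_{x'}\rangle+\mathbf 1\{x\text{ and }x'\text{ are in the same group}\}\Big). \tag{11}$$
Its rank is at most $p+D$, and $k(x,x)\le\kappa$. Set
$$n_0=\Big\lceil\frac{T}{J^{3/2}D}\Big\rceil,\qquad n_1=8Jn_0,\qquad\varepsilon=\frac1{5\sqrt{n_1}} .$$
The assumptions give $n_0\le2T/(J^{3/2}D)$. Hence $n_1\le16T/(\sqrt JD)\le T/2$.

Draw $z$ and $\theta$ as in (7). For $i\in[D]$, let $f_i$ be $f_0$ plus $\varepsilon$ times the indicator of group $i$.

Let $\mathcal G$ be the event that $z$ is regular, that $\|g\|^2\le100p$, and that $|\langle\Pi_zg,v_x\rangle|\le\tau/4$ for all arms $x$. The three conditions fail with probabilities at most $0.01$, $0.01$ and $2T^9e^{-\tau^2/64}=2/T$. So $\mathbb P(\mathcal G)\ge0.9$.

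On $\mathcal G$, we have $f_0=\lambda$ on the keys and $|f_0|\le\lambda/2$ elsewhere. In particular, $\max f_i=\max|f_i|$ for $0\le i\le D$. Moreover $\|\theta\|^2\le2\tau^2D+100p$, so
$$\|f_i\|^2\le\frac3\kappa\Big(\frac{\lambda^2\|\theta\|^2}{\tau^2}+\varepsilon^2\Big)\le\frac{C\lambda^2D}{\kappa}\le\frac{CJ^{3/2}D^2}{\kappa T}\le1$$
when $c$ is small enough.

Suppose that the conclusion fails for some $W$-bit policy. On $\mathcal G$, its expected regret for each of $f_0,\dots,f_D$ is then at most $R=J^{1/4}\sqrt{DT}/400$. Our choices give
$$R\le\varepsilon T/20,\qquad R\le JD\sqrt{n_0}/20. \tag{12}$$

**The policy must sample many keys.** Fix $(z,g)\in\mathcal G$, and let $\mathbb P_i$ be the law of the run on $f_i$. Let $F_i$ be the event that group $i$ receives at least $n_1$ pulls.

Under $f_i$, each pull outside group $i$ costs at least $\varepsilon$. Since $n_1\le T/2$, Markov's inequality and (12) give
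$$\mathbb P_i(F_i)\ge1-2R/(\varepsilon T)\ge0.9 .$$
The event $F_i$ is determined by the run stopped at the $n_1$-th pull of group $i$. The relative entropy between the stopped runs on $f_0$ and $f_i$ is at most $n_1\varepsilon^2/2=1/50$. By Pinsker's inequality, $\mathbb P_0(F_i)\ge0.8$. So with $\mathbb P_0$-probability at least $0.6$, at least $D/2$ of the events $F_i$ occur.

Under $f_0$, each miss costs at least $\lambda/2$. By (12), the probability of more than $JDn_0$ misses is at most $2R/(JD\sqrt{n_0})\le0.1$.

Thus, with $\mathbb P_0$-probability at least $1/2$, at least $D/2$ groups receive $8Jn_0$ pulls and there are at most $JDn_0$ misses. At most $D/4$ groups can then receive $4Jn_0$ misses or more. So at least $D/4$ keys are each pulled at least $4Jn_0$ times.

**Many keys are sampled in one interval.** On this event, divide the $T$ rounds into at most $J$ intervals, each containing at most $Dn_0$ misses. Each of the $D/4$ keys is pulled at least $n_0$ times in one of the intervals. Hence some interval contains $n_0$ pulls of each of $s=\lceil D/(4J)\rceil$ keys.

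Averaging over $(z,g)$, the probability that $z$ is regular and such an interval exists is at least $0.45$.

**A small memory makes this unlikely.** Fix the seed. For each round $t$ and each state $S\in\{0,1\}^W$, consider the policy started in state $S$ at round $t$, interacting with $f_0$ and the noise $\xi_t,\dots,\xi_T$. For fixed $(t,S)$, this is a deterministic strategy with no prior information about $(z,g)$. So Lemma 6 applies to it.

From the first round of the interval on, the true run coincides with one of these $T2^W$ strategies, and that strategy finds $s$ keys. By a union bound,
$$0.45\le T\,2^W\,T^{-2s}\le T^{1-D/(4J)}\le T^{-7}.$$
This is a contradiction. ∎

### B.5 Proof of Theorem 3

**The kernel.** Let $b=1/2-a$. For a sequence $T_1<T_2<\cdots$, put $D_j=\lfloor T_j^a\rfloor$ and $\kappa_j=T_j^{-b}$. Let $k_j$ be the kernel (11) for these parameters, and let $\phi_j$ be a feature map for it. Choose the sequence to grow so fast that:

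- $T_j\ge\max(T_0,2^{j+1})$;
- the ranks of $k_1,\dots,k_{j-1}$ sum to at most $D_j$;
- $\kappa_{j+1}\le1/T_j$.

Divide $[2^{-j},2^{-j+1}]$ into equal subintervals, one for each arm $e$ of $k_j$. Let $\psi_e$ be the tent function of height $1$ on the subinterval of $e$. Define
$$\Phi_j(x)=\sum_e\psi_e(x)\phi_j(e),\qquad k(x,x')=\sum_j\langle\Phi_j(x),\Phi_j(x')\rangle .$$
At each $x$, at most one tent is nonzero. So $k(x,x)\le1$.

The map $\Phi_j$ has norm at most $T_j^{-b/2}$ and Lipschitz constant at most $2^{j+1}T_j^9\le T_j^{10}$. With $\alpha=b/(20+b)$,
$$\|\Phi_j(x)-\Phi_j(x')\|\le\min\big\{T_j^{10}|x-x'|,\;2T_j^{-b/2}\big\}\le2|x-x'|^\alpha .$$
At most two values of $j$ contribute for a given pair of points. Hence $d_k(x,x')\le4|x-x'|^\alpha$.

**The information gain.** Let $T=T_j$ and $D=D_j$, with $j$ large. Any Gram matrix of $T$ points is a sum $K'+K''$ of positive semidefinite matrices. Here $K'$ comes from the first $j$ terms and has rank $O(D\log T)$, while $\operatorname{tr}K''\le T\kappa_{j+1}\le1$. Thus
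$$\log\det(I+K'+K'')\le\log\det(I+K')+1=O(D\log^2T).$$
Conversely, choose one arm in each group of $k_j$ and evaluate the peak of its tent $\lfloor T/D\rfloor$ times. By (11),
$$\gamma_T\ge\tfrac D2\log\big(1+\kappa_j\lfloor T/D\rfloor/3\big)\ge D/2 .$$
This proves the first claim.

**The reduction.** A function $f$ on the arms of $k_j$ extends to $\tilde f=\sum_ef(e)\psi_e$, and $\|\tilde f\|\le\|f\|$.

Given a $W$-bit policy on $[0,1]$, we build one on the arms. When the original policy plays $x$ with $\rho=\psi_e(x)>0$, the new policy pulls $e$. If no tent of $k_j$ is positive at $x$, it takes $\rho=0$ and pulls a fixed arm $e$. On observing $y$, it passes $\rho y+\sqrt{1-\rho^2}\,\zeta_t$ to the original policy, where $\zeta_t$ is a fresh standard Gaussian taken from the seed. This simulates the run on $\tilde f$ exactly, with the same memory.

Suppose that $f^*=\max|f|$. Then $\max\tilde f=f^*$, and
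$$f^*-f(e)\le2\big(f^*-\rho f(e)\big)\qquad\text{for all }\rho\in[0,1].$$
So the regret on the arms is at most twice the regret on $[0,1]$.

Finally, $\kappa_jT/D^2\ge T^b$. For large $j$, the conditions of Theorem 2 therefore hold for all $J\le T^{\min(a,b)/2}$. Every policy on $[0,1]$ with $W\le\frac D{4J}\log_2T$ thus has expected regret at least $J^{1/4}\sqrt{DT}/800$ on some function in the unit ball. Since $\gamma_T=O(D\log^2T)$, the second claim follows. ∎

## C EXPANDED DISCUSSION

**The upper bound.** Sweeping through the arms at increasing accuracy, while remembering only a benchmark, is the method of Liau et al. (2018). Zhu and Huang (2025) obtained logarithmic memory on metric spaces, and theirs is the closest earlier result to Theorem 1. Matching the statistical accuracy to the size of a cell is standard in adaptive discretization (Bubeck et al., 2011; Shekhar and Javidi, 2018). Rando et al. (2022) prune cells by comparison with the best lower confidence bound, and our rule makes this comparison through a running sum.

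Local polynomial models were used for bandits by Shekhar and Javidi (2020) and Liu et al. (2021). Our nodes form a barycentric spanner (Awerbuch and Kleinberg, 2008) of the features divided by the estimated gaps. This weighting lets one polynomial replace the history of eliminations. Testing a challenger in stages to avoid a logarithmic factor is due to Assadi and Wang (2020) and Jin et al. (2021). Our version uses decreasing thresholds.

**The lower bound.** Cutting a computation into intervals and taking a union bound over starting states is the method of Borodin and Cook (1982). It is normally applied to problems with many outputs. A bandit needs only one good arm, and the small bonus $\varepsilon$ is what forces it to produce many keys along the way. Selecting one vector from each group is the structure of sparse superposition codes (Joseph and Barron, 2012), and (6) is the restricted isometry property of Candès and Tao (2005).

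Memory lower bounds for learning from random examples (Raz, 2016; Sharan et al., 2019) concern a learner that does not choose its queries. Our learner chooses among fixed arms and can return to any of them. Lemma 6 handles this. The Gaussian term $\Pi_zg$ limits what can be learned by pulling a few arms very often, and (6) limits what can be learned by spreading the pulls over many arms.
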